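# A Short Convergence Proof for Two Algorithms for Systems of Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ha and Tuyen proposed a self-adaptive gradient algorithm and a viscosity variant for consistent systems of split equality problems in real Hilbert spaces. We give short, self-contained proofs of their weak and strong convergence theorems under the original conditions on the parameters. The main simplification concerns strong convergence. We write each iterate as a barycentre of three points and deduce a linear recursion for a single quantity. The proof needs no preliminary boundedness step, no estimate of the distance between consecutive iterates and no auxiliary lemma on real sequences. It also covers the relaxed algorithms for sublevel sets of convex functions whose subdifferentials are bounded on bounded sets.

**Keywords** Hilbert space · Metric projection · Split equality problem · Viscosity approximation

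**Mathematics Subject Classification (2020)** 47H09 · 47J25 · 65K10 · 90C25

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2,H$, nonempty closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$, and bounded linear operators $A:H_1\to H$, $B:H_2\to H$. The *split equality problem* of Moudafi and Al-Shemas [11] asks for $v\in C$ and $w\in Q$ with $Av=Bw$. When $B$ is the identity, it is the split feasibility problem of Censor and Elfving [5].

Tuyen [18] extended the problem to a *system of split equality problems* (SSEP). Its data, indexed by $i=1,\dots,N$, satisfy the following conditions.

- (D1) The sets $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ are nonempty, closed and convex.
- (D2) The operators $A_i:H_1\to H$ and $B_i:H_2\to H$ are linear and bounded.
- (D3) The vectors $b_i$ belong to $H$.
- (D4) The set $\Omega=\{(v,w): v\in C_i,\ w\in Q_i,\ A_iv-B_iw=b_i\text{ for all }i\}$ is nonempty.

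To find a point of $\Omega$, Ha and Tuyen [6] minimize over $\mathbb H:=H_1\times H_2$ the function

$$U(v,w)=\frac12\sum_{i=1}^N\Big(\|v-P_{C_i}v\|^2+\|w-P_{Q_i}w\|^2+\|A_iv-B_iw-b_i\|^2\Big).$$

Its gradient $\nabla U=(U_1,U_2)$ has the components

$$U_1(v,w)=\sum_{i=1}^N\big(v-P_{C_i}v+A_i^*(A_iv-B_iw-b_i)\big),$$

$$U_2(v,w)=\sum_{i=1}^N\big(w-P_{Q_i}w-B_i^*(A_iv-B_iw-b_i)\big).$$

Their algorithms are built on the step

$$y_n=x_n-\gamma_n\nabla U(x_n),\qquad \gamma_n=\frac{\rho_nD_n}{\|\nabla U(x_n)\|^2+\zeta_n},\qquad D_n=2U(x_n),\tag{1.1}$$

where

$$\rho_n\in[a,b]\subset(0,2),\qquad 0<\zeta_n\le\zeta.\tag{1.2}$$

The quantity $\|\nabla U(x_n)\|^2$ is written $E_n+F_n$ in [6]. Step sizes of this kind go back to Polyak [14] and were used for split feasibility by López et al. [8].

Under (D1)–(D4) and (1.2), the iteration $x_{n+1}=y_n$ converges weakly to a point of $\Omega$ [6, Theorem 3.1]. The viscosity iteration $x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)y_n$, in the sense of Moudafi [10], converges strongly when $h$ is a contraction, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$ [6, Theorem 3.2].

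The second result is the harder one, because the distance from $x_n$ to the expected limit $p$ need not decrease. The usual remedy is a lemma on real sequences, such as that of Maingé [9] or that of Saejung and Yotkaew [15], which is the one used in [6]. Aoyama and Kohsaka [1] treat general sequences of quasinonexpansive mappings, and Barros et al. [2] give a further scalar lemma for Halpern's iteration [7] in finite dimensions.

The shortest route known to us in infinite dimensions absorbs the decrease of the step into the forcing term of the recursion; see Wang and Xu [19]. A concise recent version, written for another iteration, is due to Sulaver [16, Lemmas 2.1, 2.2 and Theorem 3.1]. Like the proof in [6], it has five parts:

1. boundedness of the iterates;
2. a recursion containing $\langle h(p)-p,x_{n+1}-p\rangle$;
3. a lemma on real sequences;
4. a proof that, along suitable subsequences, $x_{n+1}$ is close to the points of the preceding step;
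5. a weak compactness argument that bounds the inner product.

Our proof keeps only a recursion and one weak compactness argument. Two observations make this possible. First, with a suitable anchor $u$, the variance identity yields a recursion containing $-\|x_{n+1}-u\|^2$ in place of the inner product. Only iterates in a fixed ball about $u$ can then cause trouble, so no boundedness step is needed. Second, we follow $\frac12(\|x_n-p\|^2+\|y_n-p\|^2)$ in place of $\|x_n-p\|^2$. The recursion then contains the decrease of the step taken at $x_{n+1}$ itself, so $x_{n+1}$ never has to be compared with $x_n$. What remains is a linear inequality that can be iterated directly.

We have not seen this combination elsewhere, but several ingredients are borrowed. The product space is in the manner of Pierra [13]. Suzuki [17] reduced viscosity iterations to Halpern iterations for nonexpansive mappings. Comparing the distance to an anchor with the anchor's distance to the solution set is familiar from Haugazeau-type methods [3]. Our Claim 2 is a form of the absorption device in [16, 19]. For weak convergence we use the classical argument of Opial [12], and only the preparatory computation is shorter than in [6].

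Section 2 establishes the two properties of the step (1.1) that we need, and Section 3 proves both theorems. Sections 4 and 5 recover the remaining convergence theorems of [6].

## 2 Preliminaries

Products of Hilbert spaces carry the sum of the inner products. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

We use only the following textbook facts (see [4]). Bounded sequences in a Hilbert space have weakly convergent subsequences, weakly convergent sequences are bounded, and closed balls are weakly closed. A contraction of a Hilbert space has a unique fixed point. The metric projection $P_S$ onto a nonempty closed convex set $S$ is nonexpansive and satisfies

$$\langle x-P_Sx,\,z-P_Sx\rangle\le0\qquad(z\in S).\tag{2.1}$$

We also use the variance identity: if $x=\sum_j\lambda_jz_j$ is a finite convex combination, then for every $p$,

$$\|x-p\|^2+\sum_j\lambda_j\|z_j-x\|^2=\sum_j\lambda_j\|z_j-p\|^2.\tag{2.2}$$

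To check it, expand $\|(z_j-x)+(x-p)\|^2$ and note that $\sum_j\lambda_j(z_j-x)=0$.

Conditions (D1)–(D4) and (1.2) are in force from now on. Define a bounded linear operator $L:\mathbb H\to(H_1\times H_2\times H)^N$, a closed convex set $K$ and a residual $r$ by

$$L(v,w)=(v,\,w,\,A_iv-B_iw)_{i=1}^N,\qquad K=\prod_{i=1}^N\big(C_i\times Q_i\times\{b_i\}\big),\qquad r(x)=Lx-P_KLx.$$

The projection onto $K$ acts componentwise, and

$$L^*(\xi_i,\eta_i,\theta_i)_{i=1}^N=\Big(\sum_i(\xi_i+A_i^*\theta_i),\ \sum_i(\eta_i-B_i^*\theta_i)\Big).$$

Therefore

$$2U(x)=\|r(x)\|^2,\qquad \nabla U(x)=L^*r(x),\qquad \Omega=L^{-1}(K)=\{x:r(x)=0\}.$$

In particular, $\Omega$ is closed and convex.

**Lemma 2.1** *Let $\{x_n\}$ be any sequence in $\mathbb H$ and define $y_n$ by (1.1). Fix $p\in\Omega$ and put*

$$\Delta_n=\|x_n-p\|^2-\|y_n-p\|^2.$$

*Then:*

(i) *$\Delta_n\ge0$ for every $n$;*

(ii) *if $x_{n_k}\rightharpoonup z$ and $\Delta_{n_k}\to0$, then $z\in\Omega$.*

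*Proof* For $x,x'\in\mathbb H$ we have $Lx-Lx'=r(x)-r(x')+(P_KLx-P_KLx')$. By (2.1), the term in parentheses has a nonnegative inner product with $r(x)$. Hence

$$\langle\nabla U(x),x-x'\rangle\ge\|r(x)\|^2-\langle r(x),r(x')\rangle.\tag{2.3}$$

The choice $(x,x')=(x_n,p)$ gives $\langle\nabla U(x_n),x_n-p\rangle\ge D_n$. Since $\gamma_n\|\nabla U(x_n)\|^2\le bD_n$ and $\|\nabla U(x_n)\|^2\le\|L\|^2D_n$, we get

$$\Delta_n=2\gamma_n\langle\nabla U(x_n),x_n-p\rangle-\gamma_n^2\|\nabla U(x_n)\|^2\ge(2-b)\gamma_nD_n\ge\frac{a(2-b)D_n^2}{\|L\|^2D_n+\zeta}.\tag{2.4}$$

This proves (i).

The last expression in (2.4) is a strictly increasing function of $D_n\ge0$ that vanishes at $0$. In (ii) we therefore have $\|r(x_{n_k})\|^2=D_{n_k}\to0$. The choice $(x,x')=(z,x_{n_k})$ in (2.3) now gives

$$\|r(z)\|^2\le\langle\nabla U(z),z-x_{n_k}\rangle+\langle r(z),r(x_{n_k})\rangle\to0,$$

so $z\in\Omega$. □

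## 3 Main Results

We begin with the gradient method of [6].

**Algorithm 1** Start from any $x_0\in\mathbb H$. For $n\ge0$, compute $y_n$ by (1.1) and put $x_{n+1}=y_n$.

**Theorem 3.1** *Under (D1)–(D4) and (1.2), the iterates of Algorithm 1 converge weakly to a point of $\Omega$.*

*Proof* By Lemma 2.1(i), $\|x_n-p\|$ is nonincreasing, hence convergent, for each $p\in\Omega$. Thus $\{x_n\}$ is bounded and $\Delta_n\to0$. By Lemma 2.1(ii), every weak subsequential limit lies in $\Omega$. If $z,z'$ are two such limits, then

$$2\langle x_n,z'-z\rangle=\|x_n-z\|^2-\|x_n-z'\|^2+\|z'\|^2-\|z\|^2$$

converges. Passing to the two subsequences gives $\langle z,z'-z\rangle=\langle z',z'-z\rangle$, that is, $z=z'$. A bounded sequence with only one weak subsequential limit converges weakly. □

For the viscosity method, let $h:\mathbb H\to\mathbb H$ be a contraction with constant $\delta\in[0,1)$, and let

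$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.\tag{3.1}$$

**Algorithm 2** Start from any $x_0\in\mathbb H$. For $n\ge0$, compute $y_n$ by (1.1) and put

$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)y_n.$$

**Theorem 3.2** *Under (D1)–(D4), (1.2) and (3.1), and for any contraction $h$, the iterates of Algorithm 2 converge strongly to the unique point $p$ with $p=P_\Omega h(p)$.*

*Proof* The point $p$ exists and is unique because $P_\Omega h$ is a contraction. Enlarging $\delta$ if necessary, we assume $0<\delta<1$. Take $\Delta_n$ as in Lemma 2.1 and set

$$u=p+\frac{h(p)-p}{1-\delta},\qquad R=\|u-p\|,\qquad\beta_n=(1-\delta)\alpha_n,\qquad s_n=\|x_n-p\|^2-\tfrac12\Delta_n.$$

Since $s_n=\frac12(\|x_n-p\|^2+\|y_n-p\|^2)$, it is enough to show that $s_n\to0$. By (2.1), $\langle u-p,z-p\rangle\le0$ for $z\in\Omega$, and so

$$\|z-u\|\ge R\qquad(z\in\Omega).\tag{3.2}$$

**Claim 1** Whenever $\alpha_n\le\frac12$,

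$$s_{n+1}+\tfrac12\Delta_{n+1}+\beta_n\|x_{n+1}-u\|^2\le(1-\beta_n)s_n+\beta_nR^2.$$

The point $u_n=p+(h(x_n)-h(p))/\delta$ satisfies $\|u_n-p\|\le\|x_n-p\|$ and $h(x_n)=(1-\delta)u+\delta u_n$. Thus $x_{n+1}$ is the convex combination

$$x_{n+1}=\beta_nu+\delta\alpha_nu_n+(1-\alpha_n)y_n.$$

Apply (2.2) and discard two nonnegative terms on its left side:

$$\begin{aligned}\|x_{n+1}-p\|^2+\beta_n\|x_{n+1}-u\|^2&\le\beta_nR^2+\delta\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|y_n-p\|^2\\&=\beta_nR^2+(1-\beta_n)\|x_n-p\|^2-(1-\alpha_n)\Delta_n\\&\le\beta_nR^2+(1-\beta_n)s_n.\end{aligned}$$

The last line uses $\Delta_n\ge0$ and $1-\alpha_n\ge\frac12\ge\frac12(1-\beta_n)$. As $\|x_{n+1}-p\|^2=s_{n+1}+\frac12\Delta_{n+1}$, the claim follows.

**Claim 2** For each $\varepsilon>0$ and all sufficiently large $n$,

$$\tfrac12\Delta_{n+1}+\beta_n\|x_{n+1}-u\|^2\ge\beta_n(R^2-\varepsilon).$$

Suppose this fails for infinitely many $n$. Both terms on the left are nonnegative, so along these indices

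$$\|x_{n+1}-u\|^2<R^2-\varepsilon\qquad\text{and}\qquad0\le\Delta_{n+1}<2\beta_nR^2\to0.$$

A subsequence of these points $x_{n+1}$ therefore converges weakly to some $z$ with $\|z-u\|^2\le R^2-\varepsilon$. Lemma 2.1(ii) gives $z\in\Omega$, contrary to (3.2). This proves the claim.

Now fix $\varepsilon>0$. By the two claims, there is an $m$ such that

$$s_{n+1}-\varepsilon\le(1-\beta_n)(s_n-\varepsilon)\qquad(n\ge m).$$

Iterating gives

$$s_{n+1}-\varepsilon\le(s_m-\varepsilon)\prod_{k=m}^n(1-\beta_k).$$

The product tends to $0$ because $\sum_k\beta_k=\infty$. Hence $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, and $s_n\to0$. □

**Remark 3.1** Both proofs use the step (1.1) only through properties (i) and (ii) of Lemma 2.1. They apply unchanged to any other rule for choosing $y_n$ that has these properties for every $p\in\Omega$.

**Remark 3.2** The choice $\zeta_n=0$ discussed in [6, Remark 3.1] is also covered. Allow $0\le\zeta_n\le\zeta$ with $\zeta>0$, and put $\gamma_n=0$ if the denominator in (1.1) vanishes. In that event $\nabla U(x_n)=0$, so (2.3) with $(x,x')=(x_n,p)$ gives $D_n=0$. Thus (2.4) still holds, and with it Lemma 2.1 and both theorems.

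## 4 Corollaries

Taking $H=H_2$, $B_i=I$ and $b_i=0$ turns the SSEP into a system of split feasibility problems, with solution set

$$\widehat\Omega=\{(v,w):v\in C_i,\ w\in Q_i,\ A_iv=w\text{ for all }i\}.$$

For these data, Algorithms 1 and 2 are Algorithms 3 and 4 of [6]. We obtain [6, Theorems 4.1 and 4.2] as a special case.

**Corollary 4.1** *For these data, assume (D1), (D2), (1.2) and $\widehat\Omega\ne\emptyset$. Then the iterates of Algorithm 1 converge weakly to a point of $\widehat\Omega$. If $h$ is a contraction and (3.1) holds, the iterates of Algorithm 2 converge strongly to the unique $p$ with $p=P_{\widehat\Omega}h(p)$.*

## 5 Relaxed Iterative Algorithms

As in [6, Section 5], we now add the following condition.

- (D5) $C_i=\{v:c_i(v)\le0\}$ and $Q_i=\{w:q_i(w)\le0\}$, where $c_i:H_1\to\mathbb R$ and $q_i:H_2\to\mathbb R$ are convex, lower semicontinuous and everywhere subdifferentiable, with subdifferentials bounded on bounded sets.

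At $x_n=(v_n,w_n)$, choose $\mathfrak c_{i,n}\in\partial c_i(v_n)$ and $\mathfrak q_{i,n}\in\partial q_i(w_n)$, and put

$$C_{i,n}=\{v:c_i(v_n)\le\langle v_n-v,\mathfrak c_{i,n}\rangle\},\qquad Q_{i,n}=\{w:q_i(w_n)\le\langle w_n-w,\mathfrak q_{i,n}\rangle\}.$$

By the subgradient inequality, these closed convex sets contain $C_i$ and $Q_i$, respectively. Hence $K_n=\prod_i(C_{i,n}\times Q_{i,n}\times\{b_i\})$ contains $K$. With $r_n=Lx_n-P_{K_n}Lx_n$, the relaxed step is

$$y_n=x_n-\frac{\rho_n\|r_n\|^2}{\|L^*r_n\|^2+\zeta_n}\,L^*r_n.\tag{5.1}$$

Substituting (5.1) for (1.1) in Algorithms 1 and 2 gives Algorithms 5 and 6 of [6]. The next result is [6, Theorems 5.1 and 5.2].

**Theorem 5.1** *Assume (D1)–(D5) and (1.2), and use the step (5.1). Then the iterates of Algorithm 1 converge weakly to a point of $\Omega$. If $h$ is a contraction and (3.1) holds, the iterates of Algorithm 2 converge strongly to the unique $p$ with $p=P_\Omega h(p)$.*

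*Proof* By Remark 3.1, it suffices to verify (i) and (ii) of Lemma 2.1. For $p\in\Omega$ we have $Lp\in K_n$, so (2.1) gives

$$\langle L^*r_n,x_n-p\rangle=\|r_n\|^2+\langle r_n,P_{K_n}Lx_n-Lp\rangle\ge\|r_n\|^2.$$

Thus (2.4) holds with $L^*r_n$ in place of $\nabla U(x_n)$ and $D_n=\|r_n\|^2$. This proves (i).

Suppose that $x_{n_k}\rightharpoonup(v,w)$ and $\Delta_{n_k}\to0$. Then $r_{n_k}\to0$ by (2.4). In particular $A_iv_{n_k}-B_iw_{n_k}-b_i\to0$, and taking weak limits gives $A_iv-B_iw=b_i$.

Choose $\xi\in\partial c_i(v)$. The subgradient inequality and the definition of $C_{i,n_k}$ give

$$c_i(v)\le c_i(v_{n_k})+\langle\xi,v-v_{n_k}\rangle\le\|\mathfrak c_{i,n_k}\|\,\|v_{n_k}-P_{C_{i,n_k}}v_{n_k}\|+\langle\xi,v-v_{n_k}\rangle.$$

The right side tends to $0$, since $r_{n_k}\to0$, $v_{n_k}\rightharpoonup v$, and $\{\mathfrak c_{i,n_k}\}$ is bounded by (D5). So $v\in C_i$. The same argument applied to $q_i$ gives $w\in Q_i$. Hence $(v,w)\in\Omega$, which proves (ii). □
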